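\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Autoregressive Kernels Are Not Infinitely Divisible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of \citet{CD} states that their autoregressive kernel $k$
for time series in $\RR^d$ is infinitely divisible when its degrees of freedom
satisfy $0<\lambda\leq d-1$. This statement has no proof, simpler or otherwise,
because it is false. We refute it for every such $\lambda$, every dimension and
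every autoregressive order, using five short time series and a count of
dimensions. We then give an elementary proof of the correct statement: in the
same range of $\lambda$, and for an integer $\ell\geq2$, the root $k^{1/\ell}$
is positive definite exactly when $d/\ell$ and $(1+\lambda)/\ell$ are integers.
We also determine when $k$ itself is positive definite, and which exponents are
valid for all choices of base kernels in its extension to arbitrary state spaces.
\end{abstract}

\section{Introduction}

A kernel machine is usually tuned through a bandwidth, that is, by choosing
$t>0$ in a family of similarities $e^{-t\varphi}$. By a theorem of Schoenberg,
all members of this family are positive definite if and only if $\varphi$ is
negative definite \citep[\S3.2]{BCR}. The kernel $e^{-\varphi}$ is then called
infinitely divisible. \citet{CD} built a kernel $k$ for time series by averaging
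likelihoods of vector autoregressive models. Their Theorem~2 asserts that
$\varphi=-\frac2d\log k$ is negative definite for $0<\lambda\leq d-1$, and their
Theorem~3 extends this assertion to series of structured objects. Both rest on
their Lemma~2, according to which the determinant kernel $|I+C+C'|^{-1/2}$ on
positive semidefinite matrices is infinitely divisible.

Powers of determinants have a long history, and it contradicts that lemma.
\citet{Levy} showed that the Wishart law is not infinitely divisible.
\citet{Gindikin} found the powers of the determinant that are Laplace transforms
of positive measures. An elementary proof of his criterion is due to
\citet{Shanbhag} and \citet{CL}; see the appendix of \citet{Sokal}. The work
closest to ours is that of \citet[\S3.1]{Sra}, who restates the criterion for the
kernel $|C+C'|^{-\beta}$ and gives five $2\times2$ matrices on which a numerical
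eigenvalue computation shows this kernel to be indefinite for $\beta=0.1$.
More recently, \citet{Zhang} ruled out a Hilbert space embedding for the related
quantum Jensen--Shannon divergence.

A further step is needed to pass from the lemma to the theorem. The kernel
$\varphi$ combines two different log-determinants, and evaluates them only on
matrices formed from overlapping windows of a series. We know of no earlier work
that takes this step. Our observation is that, on series of large amplitude, a
log-determinant measures only a rank. The theorem can therefore be tested on the
origin, three lines and a plane, where it fails. This argument needs neither
Gindikin's criterion nor numerical computation.

Section~\ref{sec:ar} contains the refutation, followed by the corrected theorem.
Section~\ref{sec:ext} deals with general state spaces. Section~\ref{sec:example}
gives a counterexample that can be checked by hand and discusses what remains open.

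\section{Divisibility of Autoregressive Kernels}\label{sec:ar}

Section~\ref{subsec:def} fixes notation and Section~\ref{subsec:false} disproves
infinite divisibility. Sections~\ref{subsec:powers} and~\ref{subsec:correct},
on which the disproof does not depend, identify valid exponents.

\subsection{Autoregressive Kernels as Products of Minors}\label{subsec:def}

We write $|C|$ for a determinant, $\bS_j^+$ for the cone of real positive
semidefinite $j\times j$ matrices, and $\NN=\{0,1,2,\dots\}$. A symmetric kernel
$K$ is \emph{positive definite} if $\sum c_ic_jK(\bx^i,\bx^j)\geq0$ for all finite
families of points and real weights. It is \emph{negative definite} if this sum
is at most $0$ whenever $\sum c_i=0$. Positive definiteness is preserved by
pointwise limits and, by Schur's product theorem, by products.

Fix an order $p\geq1$ and put $m=(p+1)d$. A series $\bx=(x_1,\dots,x_n)$ in
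$\RR^d$, of any length $n>p$, has \emph{windows}
$z_i=(x_i;\dots;x_{i+p})\in\RR^m$ for $1\leq i\leq n-p$. Set
\[
B_\bx=\frac1{2(n-p)}\sum_{i=1}^{n-p}z_iz_i^T .
\]
For $B,B'\in\bS_m^+$, let $D_j$ be the leading principal minor of order $j$ of
$I_m+B+B'$, with $D_0=1$. For two series we take $B=B_\bx$ and $B'=B_{\bx'}$.
The two determinants in Definition~1 of \citet{CD} are those of the leading
$pd\times pd$ block of this matrix and of its Schur complement. Thus, with
$\alpha=(1+\lambda)/d$,
\begin{equation}\label{eq:def}
k=D_{pd}^{-d/2}\left(\frac{D_m}{D_{pd}}\right)^{-(1+\lambda)/2},
\qquad
\varphi=(1-\alpha)\log D_{pd}+\alpha\log D_m .
\end{equation}
The second formula defines $\varphi$ for every $\alpha\geq0$.

\subsection{Failure of Infinite Divisibility}\label{subsec:false}

\begin{theorem}\label{thm:false}
Let $d,p\geq1$ and $\alpha\geq0$. The kernel $\varphi$ is negative definite if and
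only if $d=p=1$ and $\alpha=0$. In particular, $k$ is not infinitely divisible
for any $\lambda>0$.
\end{theorem}

\begin{proof}
Let $\Pi:\RR^m\to\RR^{pd}$ keep the first $pd$ coordinates, and let
$e_1,\dots,e_d$ be the standard basis of $\RR^d$. Define a series of length $p+2$
by $\bw=(e_1,e_2,0)$ if $p=1$ and $d\geq2$, and by $\bw=(0,e_1,0,\dots,0)$
otherwise. Its two windows span a plane $P$, and $\Pi$ is injective on $P$ when
$pd\geq2$.

Choose $q$ pairwise non-collinear vectors of $P\setminus\ker\Pi$. Each is the only
window of a series of length $p+1$; call these series $\bx^1,\dots,\bx^q$.
Let $\bx^0$ be a zero series and let $\bx^{q+1}=\bw$. The spans $U_i$ of the
windows of the $\bx^i$ are then $\{0\}$, $q$ distinct lines of $P$, and $P$.
Give them the weights
\[
(c_0,c_1,\dots,c_q,c_{q+1})=(1,-1,\dots,-1,q-1),
\]
which sum to zero.

For a positive semidefinite $C$, the ratio $\log|I+s^2C|/\log s^2$ tends to the
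rank of $C$ as $s\to\infty$. The range of $B_{\bx^i}+B_{\bx^j}$ is $U_i+U_j$, and
that of its leading block is $\Pi(U_i+U_j)$. Hence
\begin{multline}\label{eq:rank}
\frac1{\log s^2}\sum_{i,j}c_ic_j\,\varphi(s\bx^i,s\bx^j)\\
\longrightarrow\
(1-\alpha)\sum_{i,j}c_ic_j\dim\Pi(U_i+U_j)+\alpha\sum_{i,j}c_ic_j\dim(U_i+U_j).
\end{multline}
The codimension of $U_i+U_j$ in $P$ is $2$ for the pair $(0,0)$, is $1$ for the
pairs $(0,i)$, $(i,0)$ and $(i,i)$ with $1\leq i\leq q$, and is $0$ otherwise.
Since the weights sum to zero,
\[
\sum_{i,j}c_ic_j\dim(U_i+U_j)=-(2-2q+q)=q-2 .
\]
If $pd\geq2$, the two sums in the limit~\eqref{eq:rank} coincide, and the limit
equals $1$ for $q=3$. If $d=p=1$, then $\dim\Pi(U_i+U_j)=1$ except for the pair
$(0,0)$, so the first sum is $-1$. The limit is then $\alpha(q-1)-1$, which is
positive for large $q$ if $\alpha>0$. In both cases the series $s\bx^i$ violate
negative definiteness once $s$ is large.

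In the remaining case, $\varphi=\log(1+a+a')$, where $a,a'\geq0$ are the upper
left entries of $B_\bx,B_{\bx'}$. This kernel is negative definite because it
equals $\int_0^\infty(1-e^{-ua}e^{-ua'})\,e^{-u}\,du/u$.
\end{proof}

\begin{rem}
For $q=3$, the distance $2\dim(U+V)-\dim U-\dim V$ on our five subspaces is the
path metric of the bipartite graph $K_{2,3}$. This is a standard example of a
metric that is not negative definite; see \citet{OZ}.
\end{rem}

\begin{rem}
The error in \citet{CD} is in the last display of the proof of their Lemma~2.
Evaluating its final Gaussian integral turns that display into
$|I+\Sigma|^{-1/2}=|I+\Sigma/t^2|^{-t/2}$, where $\Sigma$ is the second moment
matrix. This fails already for the scalar $\Sigma=4$ and $t=2$.
Theorem~\ref{thm:false} also answers, in the negative, their question of whether
$k$ is infinitely divisible for $\lambda>d-1$.
\end{rem}

\subsection{Positive Definite Powers of Determinants}\label{subsec:powers}

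Valid exponents are described by the Gindikin sets, which we scale as
\[
\Gcal_j=\NN\cup[j-1,\infty).
\]
The next two lemmas are classical, and we prove them to keep the paper
self-contained. The first uses the triangular integration behind Bartlett's
decomposition of the Wishart law and behind the measures of \citet{Gindikin}.

\begin{lemma}\label{lem:suff}
Let $0\leq i<j\leq m$, $\nu\in\Gcal_{j-i}$ and $r=\min(\lceil\nu\rceil,j-i)$.
Then $D_i^{-r/2}(D_j/D_i)^{-\nu/2}$ is a positive definite kernel on $\bS_m^+$.
\end{lemma}

\begin{proof}
Put $\delta_l=D_l/D_{l-1}$ and
$L_{l,u}=(\delta_1\cdots\delta_{l-1})^{-1/2}\delta_l^{-u/2}$. Let $C,C'$ be the
leading $l\times l$ blocks of $B,B'$. For $u>0$, completing the square in
$y_1,\dots,y_{l-1}$ and integrating these variables first gives
\begin{equation}\label{eq:gauss}
\int_{\RR^l}e^{-y^TCy}\,e^{-y^TC'y}\;e^{-y^Ty}\,|y_l|^{u-1}\,dy
=\pi^{(l-1)/2}\,\Gamma(u/2)\,L_{l,u}.
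\end{equation}
The left side is the inner product of $e^{-y^TCy}$ and $e^{-y^TC'y}$ for a positive
weight. So $L_{l,u}$ is positive definite, and so are products of such kernels.

If $\nu\leq j-i-1$, then $\nu=r$ is an integer and our kernel is
$D_j^{-r/2}=L_{j,1}^{\,r}$. Otherwise $r=j-i$ and our kernel is
$\prod_{l=i+1}^{j}L_{l,\,\nu-(j-l)}$. Indeed, in this product $\delta_l^{-1/2}$ has
exponent $j-i$ for $l\leq i$, and exponent $(j-l)+\nu-(j-l)=\nu$ for $i<l\leq j$.
\end{proof}

The second lemma adapts the argument of \citet{Shanbhag} and \citet{CL}, which
applies a determinantal differential operator. We apply it once in each argument
of the kernel.

\begin{lemma}\label{lem:nec}
If $\nu\geq0$ and $|I_d+C+C'|^{-\nu/2}$ is a positive definite kernel on
$\bS_d^+$, then $\nu\in\Gcal_d$.
\end{lemma}

\begin{proof}
Otherwise $j-2<\nu<j-1$ for some $2\leq j\leq d$. For $j\times j$ matrices put
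$F_r(C)=|I_j+C|^{-r/2}$. By restriction to a block, $F_\nu(C+C')$ is positive
definite on $\bS_j^+$. Let $\Dcal$ be the determinant of the symmetric matrix of
operators with entries $\partial/\partial C_{aa}$ on the diagonal and
$\frac12\partial/\partial C_{ab}$ off it. For symmetric $W$ we have
$\Dcal^2e^{-\tr CW}=|W|^2e^{-\tr CW}$.

Replace the derivatives in $\Dcal$ by difference quotients, and apply the
resulting operator to both arguments of $F_\nu(C+C')$ at $C=C'=I_j/2$. The result
has the form $\sum c_ac_bF_\nu(C_a+C_b)$, with $C_a\in\bS_j^+$ for small steps, so
it is nonnegative. Letting the step tend to zero gives $R(\nu)\geq0$, where
\[
R(r)=(\Dcal^2F_r)(I_j)\,/\,F_r(I_j).
\]

By the chain rule $R$ is a polynomial in $r$, so it is determined by its values at
integers $r\geq j$. For such $r$,
\[
F_r(C)=\pi^{-jr/2}\int_{\RR^{j\times r}}e^{-\tr (I_j+C)HH^T}\,dH .
\]
Hence $R(r)$ is the expectation of $|HH^T|^2$ when $H$ has independent centered
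Gaussian entries of variance $1/4$. Gram--Schmidt orthogonalization of the rows
writes $4^j|HH^T|$ as a product of independent $\chi^2$ variables with
$r,r-1,\dots,r-j+1$ degrees of freedom. The second moment of $\chi^2_a$ is
$a(a+2)$, so
\[
R(r)=16^{-j}\prod_{i=0}^{j-1}(r-i)(r-i+2).
\]
At $r=\nu$ the factor $\nu-(j-1)$ is negative and all others are positive.
This contradicts $R(\nu)\geq0$.
\end{proof}

\subsection{Valid Exponents for Autoregressive Kernels}\label{subsec:correct}

To apply Lemma~\ref{lem:nec} we need enough matrices that come from time series.
For $h\geq1$, let $M_h$ be the matrix indexed by $0\leq a,b\leq p$ whose $(a,b)$
entry is $1$ if $h$ divides $a-b$, and $0$ otherwise.

\begin{lemma}\label{lem:series}
Every finite sum $\sum_hM_h\otimes C_h$ with $C_h\in\bS_d^+$ is a limit of
matrices $B_\bx$.
\end{lemma}

\begin{proof}
Consider the series that begin and end with $p$ zeros, and their matrices
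$T_\bx=\sum_iz_iz_i^T$. Concatenating two such series adds their matrices, since
all windows across the junction vanish. Also $T_{s\bx}=s^2T_\bx$. These matrices
therefore form a convex cone, and each equals $B_{s\bx}$ for $s^2=2(n-p)$.

Take such a series made of $N>p$ copies of $v\in\RR^d$, placed $h$ steps apart,
with zeros elsewhere. Block $(a,b)$ of $T_\bx$ is $(N-|a-b|/h)\,vv^T$ if $h$
divides $a-b$, and is $0$ otherwise. Thus $T_\bx/N\to M_h\otimes vv^T$ as
$N\to\infty$. Each $C_h$ is a sum of matrices $vv^T$, which proves the claim.
\end{proof}

For $\tau,\nu\geq0$, define the kernel on time series
\[
K_{\tau,\nu}=D_{pd}^{-\tau/2}\,(D_m/D_{pd})^{-\nu/2}.
\]
By Equation~\eqref{eq:def}, $k=K_{d,1+\lambda}$ and
$e^{-t\varphi}=K_{2t,2t\alpha}$.

\begin{theorem}\label{thm:exponents}
\begin{enumerate}
\item[(a)] If $K_{\tau,\nu}$ is positive definite, then $\tau\in\Gcal_d$ and
$\nu\in\Gcal_d$.
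\item[(b)] If $\nu\in\Gcal_d$ and $\tau-\min(\lceil\nu\rceil,d)\in\Gcal_{pd}$,
then $K_{\tau,\nu}$ is positive definite.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The kernel is a continuous function of $(B_\bx,B_{\bx'})$, so it stays
positive definite on the matrices of Lemma~\ref{lem:series}. We restrict it to two
families indexed by $C\in\bS_d^+$, write $E=I_d+C+C'$, and let $s\to\infty$.

First take $B=sM_1\otimes(\frac12I_d+C)$. All entries of $M_1$ equal $1$, so
\[
D_{pd}=|I_d+spE|,\qquad D_m=|I_d+s(p+1)E|.
\]
Hence $s^{d\tau/2}K_{\tau,\nu}$ tends to a positive constant times $|E|^{-\tau/2}$,
and Lemma~\ref{lem:nec} gives $\tau\in\Gcal_d$.

Next take $B=\frac s2M_p\otimes I_d+M_{p+1}\otimes C$. Here $M_{p+1}=I_{p+1}$.
The matrix $M_p$ has leading block $I_p$, and its eigenvalues are $0$, $2$, and
$1$ repeated $p-1$ times. So
\[
D_{pd}=|sI_d+E|^p,\qquad D_m=|E|\,|2sI_d+E|\,|sI_d+E|^{p-1}.
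\]
Hence $s^{pd\tau/2}K_{\tau,\nu}\to2^{-d\nu/2}|E|^{-\nu/2}$, and
Lemma~\ref{lem:nec} gives $\nu\in\Gcal_d$.

(b) Let $r=\min(\lceil\nu\rceil,d)$. Then $K_{\tau,\nu}$ is the product of
$D_{pd}^{-r/2}(D_m/D_{pd})^{-\nu/2}$ and $D_{pd}^{-(\tau-r)/2}$. These are positive
definite by Lemma~\ref{lem:suff}, with $(i,j)=(pd,m)$ and $(i,j)=(0,pd)$
respectively.
\end{proof}

The two conditions agree on all the roots of $k$ covered by the original claim.

\begin{corollary}\label{cor:roots}
For $\lambda>0$, the kernel $k$ is positive definite if and only if $\lambda$ is
an integer or $\lambda>d-2$. For $0<\lambda\leq d-1$ and an integer $\ell\geq2$,
the kernel $k^{1/\ell}$ is positive definite if and only if $d/\ell$ and
$(1+\lambda)/\ell$ are integers.
\end{corollary}

\begin{proof}
For $k$ we have $\tau=d$, and both conditions of Theorem~\ref{thm:exponents}
reduce to $1+\lambda\in\Gcal_d$. In the second statement $d\geq2$, so the exponents
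$\nu=(1+\lambda)/\ell$ and $\tau=d/\ell$ satisfy $\nu\leq\tau\leq d-1$.
Both conditions then say that $\nu$ and $\tau$ are integers.
\end{proof}

\begin{rem}
The Bayesian derivation of $k$ does not guarantee positive definiteness in the
range $0<\lambda\leq d-1$. The inverse Wishart prior is improper there, and the
integral leading to $k$ converges only for $\lambda>d-2$.
\end{rem}

\section{Extension to General State Spaces}\label{sec:ext}

We now turn to series in a set $\mathcal X$, with positive definite base kernels
$\kappa_1$ on $\mathcal X^p$ and $\kappa_2$ on $\mathcal X$. List the windows of
$\bx$ and then those of $\bx'$. Let $\mathbf K_1$ be the $\kappa_1$-Gram matrix of
their first $p$ entries, and $\mathbf K_2$ the $\kappa_2$-Gram matrix of their last
entries. Let $\Delta$ be diagonal, with weight $\frac1{2(n-p)}$ for each window of
$\bx$ and $\frac1{2(n'-p)}$ for each window of $\bx'$. Set
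\[
\varphi_\kappa=(1-\alpha)\log|I+\mathbf K_1\Delta|
+\alpha\log|I+(\mathbf K_1+\mathbf K_2)\Delta| .
\]
This is the kernel of \citet[Theorem~3]{CD}, up to an additive term $f(n)+f(n')$
that affects none of the definiteness properties considered here. Linear base
kernels give $\varphi_\kappa=\varphi$, by the identity $|I+UV|=|I+VU|$.
Theorem~\ref{thm:false} therefore refutes that theorem as well. The following
statement replaces it.

\begin{theorem}\label{thm:general}
Fix $p\geq1$, $0\leq\alpha\leq1$ and $t>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $2t$ and $2t\alpha$ are integers;
\item[(ii)] $e^{-t\varphi_\kappa}$ is positive definite for all
$\mathcal X,\kappa_1,\kappa_2$;
\item[(iii)] $e^{-t\varphi}$ is positive definite in every dimension $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and fix finitely many series. On their finitely many windows, each of
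$\kappa_1$ and $\kappa_1+\kappa_2$ is the inner product of finite-dimensional
feature vectors. By $|I+UV|=|I+VU|$, each determinant in $\varphi_\kappa$ equals
$|I+C_\bx+C_{\bx'}|$, where $C_\bx$ is the weighted second moment matrix of the
corresponding features of $\bx$. Its power $-1/2$ is positive definite by
Equation~\eqref{eq:gauss} with $u=1$. The kernel $e^{-t\varphi_\kappa}$ is a
product of $2t(1-\alpha)$ such factors for the first determinant and $2t\alpha$
for the second. This proves (ii).

Linear base kernels show that (ii) implies (iii). Finally, (iii) implies (i) by
Theorem~\ref{thm:exponents}(a), applied with $d>2t+1$.
\end{proof}

\section{A Worked Example}\label{sec:example}

Large amplitudes are convenient in the proof of Theorem~\ref{thm:false}, but the
failure already occurs for entries of size at most $2$, as we show before
concluding.

\subsection{Five short series}

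Let $p\geq2$, and let $d$ and $\alpha$ be arbitrary. This includes the values
$p=5$, $\alpha=1/2$ used in the experiments of \citet{CD}. Identify a scalar $a$
with $ae_1\in\RR^d$. Take the four series of length $p+1$
\[
(0,0,0,\dots,0),\quad(2,0,0,\dots,0),\quad
(1,\sqrt3,0,\dots,0),\quad(1,-\sqrt3,0,\dots,0),
\]
followed by the series $(0,2,0,\dots,0)$ of length $p+2$. All five matrices $B_\bx$
are supported on the same two coordinates, which lie among the first $pd$. On these
coordinates they are $0$, twice the orthogonal projections onto three lines at
angles of $60^\circ$, and $I_2$. Hence $D_{pd}=D_m=e^\varphi$, and
\[
\big[e^{\varphi(\bx^i,\bx^j)}\big]=
\begin{bmatrix}
1&3&3&3&4\\
3&5&8&8&8\\
3&8&5&8&8\\
3&8&8&5&8\\
4&8&8&8&9
\end{bmatrix}.
\]
The weights $c=(1,-1,-1,-1,2)$ sum to zero, yet
\[
\sum_{i,j}c_ic_j\,\varphi(\bx^i,\bx^j)
=\log\frac{4^4\cdot5^3\cdot9^4}{3^6\cdot8^6}
=\log\frac{1125}{1024}>0 .
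\]

\subsection{Conclusion and Discussion}

Infinite divisibility was meant to provide a free choice of bandwidth and a
Hilbertian distance. It is false, and neither conclusion holds, but a weaker form
of each survives. For the bandwidth, Theorem~\ref{thm:general} lists the values
that are valid for all data and all base kernels. When $\alpha=1/2$ they are
$t=1,2,3,\dots$ Other values may still give positive semidefinite matrices on a
particular dataset, and our results do not contradict the reported experiments.

For the distance, \citet[Theorem~3.1]{Sra} proves that the square root of
$\log|\frac{G+G'}2|-\frac12\log|G|-\frac12\log|G'|$ is a metric on positive
definite matrices. For $0\leq\alpha\leq1$, the quantity
$\varphi(\bx,\bx')-\frac12\varphi(\bx,\bx)-\frac12\varphi(\bx',\bx')$ is a convex
combination of two such expressions, one for $G=I_m+2B_\bx$ and one for its leading
block. By Minkowski's inequality, its square root still satisfies the triangle
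inequality.

One question is left open. For fixed $d$, $p$ and $0\leq\alpha\leq1$,
Theorem~\ref{thm:exponents} decides whether $e^{-t\varphi}$ is positive definite
except for some non-integer values of $2t$ between $d-1$ and $(p+1)d-1$. We have
not determined the valid exponents in that interval. They play no role in
Corollary~\ref{cor:roots} or Theorem~\ref{thm:general}.

\end{document}
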